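\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A tangent plane proof of the sign rule\\ for logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
Let $\hat\beta$ be the maximum likelihood slope in a logistic
regression with an intercept. Let $\Delta$ be the mean predictor
among the successes minus the mean among the failures.
Owen and Roediger showed that $\hat\beta$ and $\Delta$ have the
same sign when the two groups overlap. We derive this from one
observation: the log likelihood is concave, and its gradient at the
intercept-only fit is a positive multiple of $(0,\Delta)$.
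The same observation gives their results for vector predictors and
log-concave links. Existence and uniqueness are proved directly.
Two of the original statements fail in boundary cases, and we
determine what happens in those cases.
\end{abstract}

\section{Introduction}

This note gives a short proof of a theorem of \cite{owen:roed:2014}.
In a logistic regression on one predictor and an intercept, the
maximum likelihood estimate (MLE) of the slope has the sign of
$\Delta=\bar x_1-\bar x_0$, where $\bar x_y$ is the average predictor
in the group with response $y$. The rule had been conjectured by
\cite{ray:roed:neye:2013}, who wanted an easy way to tell when a
sensitivity experiment has produced a slope of the wrong sign.

The reason for the rule is geometric. Call the best fit with slope
zero the \emph{null fit}. The gradient of the log likelihood there
points along $(0,\Delta)$. A concave function lies below its tangent
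planes, so every fit that improves on the null fit has
$\beta\Delta>0$. The null fit is itself optimal exactly when
that gradient vanishes.

Owen and Roediger use three arguments. For the scalar theorem they
center the likelihood equations at the unknown MLE and find the sign
of a covariance, case by case. For general links they evaluate the
gradient at the null fit to decide when $\hat\beta=0$. For the angle
between $\hat\beta$ and $\Delta$ they build a shifted data set and
compare two likelihoods. We keep only the second of these
calculations. Read as a tangent plane, it makes the other two
unnecessary. We also replace their appeal to the existence and
uniqueness theorem of \cite{silv:1981} by a few lines, so that nothing
is assumed beyond elementary calculus and compactness.

Section~\ref{sec:notation} states the scalar theorem and
Section~\ref{sec:proof} proves it. Section~\ref{sec:vector} treats
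vector predictors and other links. Our three theorems are numbered
as in the arXiv version of \cite{owen:roed:2014}, to which all our
comments refer. Two claims made there need correction: that a finite
MLE exists for certain tied data, and that equal means force a unique
MLE for every log-concave link. We give a counterexample to each and
prove the corrected statement.

We end this section with the closest related work.
\citet[Section 3]{belr:etal:2023} show by Jensen's inequality that
when class means are equal, no linear predictor beats the best
constant under a convex loss. They get a converse, for losses including
the logistic one, from the first order conditions at that constant.
A post by \cite{belr:2023}, whose argument we describe from memory,
combines Jensen's inequality in each class with monotonicity of the
loss to show that a predictor beating every constant has
$\beta^\tran\Delta>0$. That half-space property is therefore not new.
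To reach the sign rule by that route one still needs the gradient at
the null fit, and the tangent plane then removes both the Jensen step
and the monotonicity step. The gradient itself is familiar. It is the
numerator of the score test of $\beta=0$, and \cite{koh:kim:boyd:2007}
use it to find the least $\ell_1$ penalty that sets all slopes to zero.
In a similar spirit to ours, \citet[Theorem 3.1]{tomo:eguc:yone:2026}
find the sign of a misspecified population coefficient from the
derivative of a profile likelihood at zero. Our existence proofs are
short forms of the usual compactness argument; see \cite{silv:1981},
\cite{albe:ande:1984} and \cite{sabl:horn:rusc:2026}.
What we add is the reduction of all three theorems to one
inequality, along with the two corrections.

\section{Notation and basic result}\label{sec:notation}

We observe $x_i\in\real$ and $y_i\in\{0,1\}$ for $i=1,\dots,n$.
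Group $y$ consists of the $n_y$ observations with $y_i=y$.
Both groups are nonempty throughout this note.
The predictors in group $y$ have mean $\bar x_y$, minimum $L_y$ and
maximum $U_y$, and $\Delta=\bar x_1-\bar x_0$.
With $z_i=\alpha+\beta x_i$, the logistic log likelihood is
\begin{align}\label{eq:loglik}
\ell(\alpha,\beta)=\sum_{i=1}^n\bigl(y_iz_i-\log(1+e^{z_i})\bigr).
\end{align}
The groups are said to overlap if
\begin{align}\label{eq:olap}
L_0<U_1\quad\text{and}\quad L_1<U_0.
\end{align}
We take $\sign(0)=0$.

\begin{theorem}\label{thm:main}
Suppose that the $x_i$ are not all equal.
\begin{itemize}
\item[(a)] If \eqref{eq:olap} holds, then $\ell$ has exactly one
maximizer $(\hat\alpha,\hat\beta)$, and $\sign(\hat\beta)=\sign(\Delta)$.
\item[(b)] If \eqref{eq:olap} fails, then $\Delta\ne0$, there is no
maximizer, and $\beta\to\sign(\Delta)\cdot\infty$ along every sequence
on which $\ell$ tends to its supremum.
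\end{itemize}
\end{theorem}

Owen and Roediger assert the conclusion of (a) under~\eqref{eq:olap}.
They also assert it when one group is concentrated at an endpoint of
the other group's range, their condition~(3). Such data belong to
part (b), so the sign rule holds for them only with an infinite slope.
For example, the $(x,y)$ pairs $(0,0)$, $(0,1)$, $(1,1)$ satisfy
their condition~(3) and have likelihood
$$
\frac{e^\alpha}{(1+e^\alpha)^2}\cdot
\frac{e^{\alpha+\beta}}{1+e^{\alpha+\beta}},
$$
which approaches its supremum $1/4$ without attaining it.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{A unique maximizer.}
The $i$'th term of~\eqref{eq:loglik} is strictly concave in $z_i$, and
the linear map $(\alpha,\beta)\mapsto(z_1,\dots,z_n)$ is one to one.
So $\ell$ is strictly concave and has at most one maximizer.

Put $M=-\ell(0,0)$ and $K=\{\ell\ge -M\}$, a nonempty closed set.
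The $i$'th term is below $\min(0,z_i)$ if $y_i=1$, and below
$\min(0,-z_i)$ if $y_i=0$. Hence on $K$,
\begin{align}\label{eq:bounds}
\alpha+\beta x_i\ge -M\quad\text{and}\quad \alpha+\beta x_j\le M
\qquad\text{whenever } y_i=1,\ y_j=0.
\end{align}
Subtraction gives $\beta(x_j-x_i)\le 2M$. Under~\eqref{eq:olap} the
differences $x_j-x_i$ take both signs, so $\beta$ is bounded on $K$,
and by~\eqref{eq:bounds} so is $\alpha$.
Thus $K$ is compact and a maximizer exists.

\paragraph{The sign.}
Let $\alpha_*=\log(n_1/n_0)$ and $c=n_0n_1/n>0$.
At the null fit $(\alpha_*,0)$ every fitted probability is $n_1/n$, so
$$
\nabla\ell(\alpha_*,0)
=\sum_{i=1}^n\Bigl(y_i-\frac{n_1}n\Bigr)(1,x_i)
=c\,(1,\bar x_1)-c\,(1,\bar x_0)=(0,c\Delta).
$$
Being concave, $\ell$ lies below its tangent plane there:
\begin{align}\label{eq:tangent}
\ell(\alpha,\beta)-\ell(\alpha_*,0)\le c\,\beta\Delta.
\end{align}
If the maximizer is the null fit, then this gradient vanishes and
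$\hat\beta=\Delta=0$. Otherwise the left side of~\eqref{eq:tangent} is
positive at the maximizer, and $\hat\beta\Delta>0$. This proves (a).

\paragraph{Data without overlap.}
For (b), replace $x$ by $-x$ if necessary to get $U_0\le L_1$.
Then $\bar x_0\le U_0\le L_1\le\bar x_1$, and $\Delta>0$ because the
$x_i$ are not all equal. Adding $(-U_0,1)$ to $(\alpha,\beta)$ adds
$x_i-U_0$ to $z_i$. That lowers no term of~\eqref{eq:loglik} and
raises at least one, so there is no maximizer.
A sequence on which $\ell\to\sup\ell$ therefore eventually lies in $K$
and beats the null fit, and from then on it has $\beta>0$
by~\eqref{eq:tangent}. If $\beta$ were bounded on a subsequence, then
$\alpha$ would be too, by~\eqref{eq:bounds}, and a limit point would
maximize $\ell$. Hence $\beta\to+\infty$. \qed

\section{Generalizations}\label{sec:vector}

Now let $x_i\in\real^d$, so that $\Delta$ is a vector. Write
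$\wt x_i=(1,x_i)\in\real^{d+1}$ and $z_i=\alpha+\beta^\tran x_i$.
The $i$'th success probability is $G(z_i)$ for an inverse link $G$.
With $f_1=\log G$ and $f_0=\log(1-G)$, where $\log0=-\infty$,
the log likelihood is
$$
\ell(\alpha,\beta)=\sum_{i=1}^n f_{y_i}(z_i).
$$

\subsection{Assumptions}

We use the three assumptions of \cite{owen:roed:2014} in the
following forms. The first two will matter only for existence and
uniqueness.

\begin{assumption}[Full rank]\label{as:full}
The vectors $\wt x_1,\dots,\wt x_n$ span $\real^{d+1}$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:olap}
There are $k_1,\dots,k_n>0$ with
$\sum_{i:y_i=1}k_i\wt x_i=\sum_{i:y_i=0}k_i\wt x_i$.
\end{assumption}

\begin{assumption}[Link]\label{as:link}
The function $G:\real\to[0,1]$ is nondecreasing and takes at least two
values in $(0,1)$, and $f_0$ and $f_1$ are concave.
\end{assumption}

Assumption~\ref{as:olap} spells out Silvapulle's condition that the
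cones generated by the two groups meet.
In Assumption~\ref{as:link}, Owen and Roediger ask that $G$ increase
strictly wherever $0<G<1$. That gives two values in $(0,1)$ unless
$G\equiv0$, $G\equiv1$, or $G$ jumps from $0$ to $1$ at one point.
They tacitly exclude those functions when they differentiate $G$ at
$G^{-1}(n_1/n)$.

The next lemma is evident for the usual links. We include it to show
that no smoothness has to be assumed.

\begin{lemma}\label{lem:link}
Under Assumption~\ref{as:link}, $G$ is continuous, has limits $0$ and
$1$ at $-\infty$ and $+\infty$, and has a positive derivative wherever
$0<G<1$.
\end{lemma}
\begin{proof}
Choose $a<b$ with $0<G(a)<G(b)<1$. The concave function $f_1$ is finite,
hence continuous, on $(a,\infty)$, and $f_0$ is so on $(-\infty,b)$.
Thus $G$ is continuous. Outside $[a,b]$ each $f_y$ lies below the line
through its values at $a$ and $b$, which gives the two limits.
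Where $0<G<1$, concavity supplies finite one-sided derivatives.
Concavity of $f_1$ gives $G'_-\ge G'_+$, and that of $f_0$ gives
$G'_-\le G'_+$. So $G'$ exists there. If it were zero, that point would
maximize the concave function $f_1$, contrary to $G\to1$.
\end{proof}

\subsection{Zero slope and equal means}

Put $p=n_1/n$ and $q=n_0/n$. By Lemma~\ref{lem:link} there is an
$\alpha_*$ with $G(\alpha_*)=p$ and $g=G'(\alpha_*)>0$.
Then $\ell$ is differentiable at the null fit $(\alpha_*,0)$, with
\begin{align}\label{eq:grad}
\nabla\ell(\alpha_*,0)
=\frac gp\sum_{i:y_i=1}\wt x_i-\frac gq\sum_{i:y_i=0}\wt x_i
=ng\,(0,\Delta).
\end{align}
Summing the tangent line bounds
\begin{align}\label{eq:lines}
f_{y_i}(z_i)\le f_{y_i}(\alpha_*)+f_{y_i}'(\alpha_*)(z_i-\alpha_*)
\end{align}
gives the general form of~\eqref{eq:tangent},
\begin{align}\label{eq:tangentG}
\ell(\alpha,\beta)-\ell(\alpha_*,0)\le ng\,\beta^\tran\Delta.
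\end{align}

Call the problem \emph{exceptional} if, for $y=0$ or $y=1$, the function
$f_y$ is affine on a neighborhood of $\alpha_*$ and the predictors of
group $1-y$ all lie in one affine hyperplane of $\real^d$.
This never happens with the logistic, probit or complementary log-log
link. For those links $f_y$ is analytic, negative and nonconstant on
$\real$, and so it is not affine on any interval.

\begin{theorem}\label{thm:zero}
Let $G$ satisfy Assumption~\ref{as:link}.
\begin{itemize}
\item[(a)] Some maximizer of $\ell$ has $\hat\beta=0$ if and only if
$\Delta=0$.
\item[(b)] If $\Delta=0$ and Assumption~\ref{as:full} holds, then the
maximizer is unique if and only if the problem is not exceptional.
\end{itemize}
\end{theorem}
\begin{proof}
If $\Delta=0$, then the null fit is a maximizer by~\eqref{eq:tangentG}.
If some $(\hat\alpha,0)$ is a maximizer, then by~\eqref{eq:tangentG} so
is the null fit, and its gradient~\eqref{eq:grad} must vanish.
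This proves (a).

For (b), the maximizers are the points where every
bound~\eqref{eq:lines} is an equality. That means $z_i\in J_{y_i}$ for
all $i$, where $J_y$ is the interval on which $f_y$ agrees with its
tangent line at $\alpha_*$. We have $J_0\cap J_1=\{\alpha_*\}$, because
a common point $\alpha_*+t$ with $t\ne0$ would give
$$
1=G+(1-G)=pe^{gt/p}+qe^{-gt/q}>(p+gt)+(q-gt)=1.
$$

Suppose that $(\alpha,\beta)\ne(\alpha_*,0)$ is a maximizer.
Since $\Delta=0$, the $z_i$ have the same mean in both groups.
That mean lies in $J_0\cap J_1$, so it is $\alpha_*$.
By full rank some $z_i$ differs from $\alpha_*$, and its group $y$ then
has $z$ values on both sides of $\alpha_*$. Hence $\beta\ne0$ and $J_y$
is a neighborhood of $\alpha_*$, which forces $J_{1-y}=\{\alpha_*\}$.
Group $1-y$ thus lies in the hyperplane $\alpha+\beta^\tran x=\alpha_*$,
and the problem is exceptional.

Conversely, take an exceptional problem with hyperplane
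$a+b^\tran x=0$, where $b\ne0$. For all small $t$, the point
$(\alpha_*+ta,tb)$ has every $z_i\in J_{y_i}$, so it is a maximizer.
\end{proof}

Theorem 2 of \cite{owen:roed:2014} claims uniqueness whenever $\Delta=0$
and all three assumptions hold. Exceptional problems do occur under
those assumptions. Take the double exponential link, which is on their
list and has $G(z)=e^z/2$ for $z\le0$. Place one success at each of
$x=\pm1$ and three failures at $x=0$. The design has full rank and
$\Delta=0$. Overlap holds with $k_i=3$ for the successes and $k_i=2$ for
the failures. Yet with $\alpha=\alpha_*=\log(4/5)$, the likelihood takes
its maximum value $(2/5)^2(3/5)^3$ for every $|\beta|\le\log(5/4)$.

\subsection{The angle between $\hat\beta$ and $\Delta$}

When the means differ, \eqref{eq:tangentG} shows that the slope makes
an acute angle with their difference.

\begin{theorem}\label{thm:angle}
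Let $G$ satisfy Assumption~\ref{as:link}. If $\Delta\ne0$, then every
maximizer $(\hat\alpha,\hat\beta)$ of $\ell$ has
$\hat\beta^\tran\Delta>0$. If Assumptions~\ref{as:full}
and~\ref{as:olap} hold, then a maximizer exists.
\end{theorem}
\begin{proof}
When $\Delta\ne0$ the gradient~\eqref{eq:grad} is nonzero, so the null
fit is not a maximizer. By~\eqref{eq:tangentG},
$$
0<\ell(\hat\alpha,\hat\beta)-\ell(\alpha_*,0)
\le ng\,\hat\beta^\tran\Delta.
$$

For existence, the likelihood $e^\ell$ is continuous, so it is enough to
show that the nonempty closed set $K=\{\ell\ge\ell(\alpha_*,0)\}$ is
bounded. No term of $\ell$ is positive, so on $K$ each term is at least
$\ell(\alpha_*,0)$. By the limits in Lemma~\ref{lem:link}, the numbers
$u_i=(2y_i-1)z_i$ are then bounded below on $K$.
Overlap gives $\sum_ik_iu_i=0$ with all $k_i>0$, so they are bounded
above as well. By full rank, $K$ is bounded.
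\end{proof}

\begin{thebibliography}{}

\bibitem[Albert and Anderson, 1984]{albe:ande:1984}
Albert, A. and Anderson, J.~A. (1984).
\newblock On the existence of maximum likelihood estimates in logistic
  regression models.
\newblock {\em Biometrika}, 71:1--10.

\bibitem[Belrose, 2023]{belr:2023}
Belrose, N. (2023).
\newblock Diff-in-means concept editing is worst-case optimal.
\newblock EleutherAI Blog, \texttt{blog.eleuther.ai/diff-in-means}.

\bibitem[Belrose et~al., 2023]{belr:etal:2023}
Belrose, N., Schneider-Joseph, D., Ravfogel, S., Cotterell, R., Raff, E.,
  and Biderman, S. (2023).
\newblock {LEACE}: Perfect linear concept erasure in closed form.
\newblock {\em Advances in Neural Information Processing Systems}, 36.
\newblock arXiv:2306.03819.

\bibitem[Koh et~al., 2007]{koh:kim:boyd:2007}
Koh, K., Kim, S.-J., and Boyd, S. (2007).
\newblock An interior-point method for large-scale $\ell_1$-regularized
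  logistic regression.
\newblock {\em Journal of Machine Learning Research}, 8:1519--1555.

\bibitem[Owen and Roediger, 2014]{owen:roed:2014}
Owen, A.~B. and Roediger, P.~A. (2014).
\newblock The sign of the logistic regression coefficient.
\newblock arXiv:1402.0845.

\bibitem[Ray et~al., 2013]{ray:roed:neye:2013}
Ray, D.~M., Roediger, P.~A., and Neyer, B.~T. (2013).
\newblock Commentary: Three-phase optimal design for sensitivity
  experiments.
\newblock {\em Journal of Statistical Planning and Inference}.
\newblock As cited by Owen and Roediger (2014).

\bibitem[Sablica et~al., 2026]{sabl:horn:rusc:2026}
Sablica, L., Hornik, K., and Rusch, T. (2026).
\newblock The geometry of existence and uniqueness of maximum likelihood
  estimation in categorical response models.
\newblock arXiv:2610.08100.

\bibitem[Silvapulle, 1981]{silv:1981}
Silvapulle, M.~J. (1981).
\newblock On the existence of maximum likelihood estimators for the
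  binomial response models.
\newblock {\em Journal of the Royal Statistical Society, Series B},
  43:310--313.

\bibitem[Tomo et~al., 2026]{tomo:eguc:yone:2026}
Tomo, Y., Eguchi, S., and Yoneoka, D. (2026).
\newblock Revisiting zero-inflated logistic regression: Sign flip under
  misspecification, existence of the maximum likelihood estimate, and
  identifiability with shared covariates.
\newblock arXiv:2604.20322.

\end{thebibliography}
\end{document}
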